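\documentclass{article}
\usepackage{bm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\qedsymbol}{\hfill$\blacksquare$}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{The Burn-in of On-line Rank-One Matrix Completion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many columns the online graph-regularized completion algorithm of Chouvardas, Abdullah, Claude and Draief must see before it reconstructs them accurately. The data are a rank-one signal of energy $\theta\ge1$ per column, along a Laplacian eigenvector with eigenvalue $\mu>0$, plus unit Gaussian noise. Put $\Delta_q=\tr(\bI+\bL/\mu)^{-q}$. We prove that the algorithm needs $\Omega(\Delta_1/\theta)$ columns for every initialization and all regularization weights. For $\theta$ above a constant, the exact minimizer of the same cost needs $\Theta(1+\Delta_2/\theta)$. Both results hold on every graph under full observation, and under an incoherence condition when a constant fraction of the entries is missing at random. The ratio $\Delta_1/\Delta_2$ is polynomial for long waves on tori of dimension three or more. It reaches its largest order, $\sqrt m$, on a two-community graph with $m$ nodes. Under full observation, with vanishing ridge weight, vanishing smoothing bias and intermediate $\theta$, we find the burn-in with its sharp constant. In that regime, deleting one term from the algorithm removes the gap up to logarithmic factors.
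\end{abstract}

\section{INTRODUCTION}
Measurements taken on a network often have two kinds of structure. Successive measurement vectors lie near a subspace of low dimension, and each vector varies slowly along the edges. The first property allows averaging over time and the second allows averaging over neighbors. When individual entries are very noisy, or missing, one would like to do both. The graph should then reduce the number of vectors needed to learn the subspace.

Chouvardas, Abdullah, Claude and Draief \cite{source} proposed an \emph{on-line} method for this task. It fits coefficients to each new column once, and then refits the subspace. They argue that the method is asymptotically stationary for the \emph{batch} cost, in which all coefficients may be revised. However, prior knowledge of a graph matters most while data are scarce, and an asymptotic statement does not describe that period. We therefore study the \emph{burn-in}: the number of columns that pass before the reconstructions become accurate.

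The online and batch methods turn out to behave very differently. Laplacian smoothing leaves some noise in the estimated subspace, and this noise can have small Euclidean norm but large Dirichlet energy. The online coefficient step divides by that energy, and so shrinks new columns almost to zero. The batch estimator escapes because, in its cost, the same energy is nearly an additive constant.

\subsection{RELATED WORK}
The batch model is due to Kalofolias et al.~\cite{kalofolias}. The two-step scheme of \cite{source} and its asymptotic analysis descend from \cite{yang,mairal,mardani}. Without a graph, the transient behavior of streaming subspace estimation has been studied in detail, e.g., \cite{jain,wang}, and a long search phase followed by rapid descent is familiar from \cite{benarous}. With a graph, batch risk bounds appear in \cite{koltchinskii}, and mistake bounds for an entry-by-entry protocol in \cite{herbster}. We know of no earlier finite-sample separation between the algorithm of \cite{source} and its batch counterpart.

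Several ingredients have precedents. With full observation and no ridge term, the batch problem is the penalized rank-one approximation of \cite{huang}. The trace of the squared resolvent is the variance of Laplacian smoothing, and its change of behavior in dimension four appears in \cite{sadhanala,green}. Laplacian interpolation from very few labels degenerates from dimension two onwards \cite{nadler}; the effect studied here occurs even when every entry is observed. Finally, high-dimensional noise has a nearly scalar Gram matrix \cite{hall}, and principal component scores of new samples are biased towards zero \cite{lee}. Our lower bound rests on a version of this bias in the energy norm.

\subsection{OUR CONTRIBUTION}
Let $\bL$ be the Laplacian of a weighted graph on $m\ge2$ nodes, with eigenvalues $\mu_1,\dots,\mu_m$. For a signal along an eigenvector with eigenvalue $\mu>0$, define
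\[
\bK_0=(\bI+\bL/\mu)^{-1},\qquad
\Delta_q=\tr\,\bK_0^q=\sum_{j=1}^m\Big(\frac{\mu}{\mu+\mu_j}\Big)^q .
\]
Note that $1\le\Delta_2\le\Delta_1\le m$. Under the assumptions of Section~\ref{sec:lower}, we prove three results.

First, the online algorithm needs order $\Delta_1/\theta$ columns, even if it starts at the true subspace (Theorem~\ref{thm:lower}). The bound allows a forgetting factor in $[1/2,1]$, and weights that adapt to the data by up to a factor two per step. Second, for $\theta$ above a constant, order $1+\Delta_2/\theta$ columns are necessary and sufficient for the batch estimator (Theorem~\ref{thm:batch}). Third, under full observation and in an explicit asymptotic regime, the online error falls from one to zero at a time that we determine to first order (Theorem~\ref{thm:cutoff}). In that regime the first bound is tight up to logarithmic factors, and using the graph only in the subspace step replaces $\Delta_1$ by $\Delta_2$.

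The separation concerns signals that are weak in each entry, since it requires $\theta\ll\Delta_1\le m$. We do not prove an online upper bound with missing entries. The outlier-robust variant of \cite{source} is covered only when its threshold is large enough, as explained at the end of Section~\ref{sec:lower}.

\emph{Notation:} Vectors and matrices are bold. We write $\Vert\cdot\Vert$ for the Euclidean or operator norm, $\Vert\cdot\Vert_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\Vert\bx\Vert_{\bM}^2=\bx^T\bM\bx$. The symbols $O_P$ and $o_P$ denote order in probability.

\section{THE COMPLETION PROBLEM}
At time $t$ we receive a diagonal $0/1$ mask $\bO_t$ and a column $\bx_t\in\mathbb{R}^m$ whose missing entries are set to zero. Up to a factor two, the cost in \cite{source} is
\begin{equation}
\lambda_1\Vert\bm{U}\Vert_F^2+\sum_{\tau=1}^t\Big(\Vert\bx_\tau-\bO_\tau\bm{U}\bm{r}_\tau\Vert^2+\lambda_1\Vert\bm{r}_\tau\Vert^2+\lambda_2\Vert\bm{U}\bm{r}_\tau\Vert_{\bL}^2\Big),
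\label{eq:cost}
\end{equation}
where $\lambda_1>0$ and $\lambda_2\ge0$. We call the number of columns of $\bm{U}$ the \emph{width}.

The \emph{batch estimator} minimizes \eqref{eq:cost} globally at width one and outputs $\hat\bx_t=\bm{U}\bm{r}_t$. It uses only the first $t$ columns. Ties are broken after a uniformly random permutation of these columns, so that they are treated symmetrically.

\subsection{THE ONLINE ALGORITHM}
Algorithm 1 of \cite{source} minimizes \eqref{eq:cost} over the newest coefficient vector, with $\bm{U}=\bm{U}_{t-1}$, and then over $\bm{U}$.\footnote{The vectorized solution in \cite{source} is printed without the factor $\lambda_2$. We follow the normal equation from which it is derived.} Its output is $\bm{U}_t\bm{r}_t$. Algorithm~\ref{alg} states it at width one, with an added forgetting factor $\beta$. The original has $\beta=1$.

\begin{algorithm}[h]
\DontPrintSemicolon
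\KwIn{$\lambda_1,\lambda_2,\beta,\bL,\bu_0$}
\KwOut{Reconstructions $\hat\bx_t=r_t\bu_t$}
Set $\by_0=\bm{0}$, $R_0=0$, $\bW_0=\bm{0}$\;
\For{$t=1,2,\ldots$}{
$r_t=\bu_{t-1}^T\bx_t\big/\big(\lambda_1+\bu_{t-1}^T(\bO_t+\lambda_2\bL)\bu_{t-1}\big)$\label{line:r}\;
$\by_t=\beta\by_{t-1}+r_t\bx_t$, \ $R_t=\beta R_{t-1}+r_t^2$, \ $\bW_t=\beta\bW_{t-1}+r_t^2\bO_t$\;
$\bu_t=\bH_t^{-1}\by_t$, where $\bH_t=\lambda_1\bI+\bW_t+\lambda_2R_t\bL$\;
}
\caption{The method of \cite{source} at width one}
\label{alg}
\end{algorithm}

In exact arithmetic, larger widths reduce to this recursion. Write the first coefficient vector as $r_1\bm{e}$ with $\Vert\bm{e}\Vert=1$. If $\bm{r}_\tau=r_\tau\bm{e}$ for all $\tau\le t$, then $\bu_t\bm{e}^T$ satisfies the normal equation for $\bm{U}_t$, which has a unique solution. The next coefficient vector is then $r_{t+1}\bm{e}$, with $r_{t+1}$ given by line~\ref{line:r}. Thus the width and the initialization affect the outputs only through $r_1$.

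\subsubsection*{Full Observability}
Throughout, put $\bK=(\bI+\lambda_2\bL)^{-1}$. If $\bO_t=\bI$, $\beta=1$ and we set $\lambda_1=0$, Algorithm~\ref{alg} becomes
\begin{equation}
\bu_t=\frac{\bK\by_t}{R_t},\qquad r_{t+1}=R_t\,\frac{\by_t^T\bK\bx_{t+1}}{\by_t^T\bK^q\by_t}\qquad(t\ge1)
\label{eq:full}
\end{equation}
with $q=1$. Deleting $\lambda_2\bL$ from line~\ref{line:r}, and keeping it in $\bH_t$, gives \eqref{eq:full} with $q=2$. We call this the \emph{modified algorithm}.

\section{THE LOWER BOUND}\label{sec:lower}
We use the following assumptions, in which $c\in(0,1)$ is a small constant supplied by the theorems.
\begin{itemize}
\item \textbf{A1:} The clean columns are $\bx_t^*=\sqrt\theta\,z_t\bv$, where $\theta\ge1$, the $z_t$ are uniform signs, $\Vert\bv\Vert=1$, and $\bL\bv=\mu\bv$ with $\mu>0$.
\item \textbf{A2:} We observe $\bx_t=\bO_t(\bx_t^*+\bm{\xi}_t)$, where $\bm{\xi}_t\sim\mathcal{N}(\bm{0},\bI)$ and each entry is observed with probability $p$. All signs, noise entries and mask entries are independent.
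\item \textbf{A3:} Either $p=1$, or $\chi:=\max_i(\bK_0)_{ii}\le c/\ln m$.
\item \textbf{A4:} The parameters $\lambda_{1,t}>0$, $\lambda_{2,t}\ge0$ and $\beta_t\in[1/2,1]$ used at step $t$ may depend on the first $t$ columns. They satisfy $\lambda_{i,t-1}/2\le\lambda_{i,t}\le2\lambda_{i,t-1}$ for $i=1,2$.
\end{itemize}
Assumption A3 says that the low frequencies are spread over the nodes. On a vertex-transitive graph, $\chi=\Delta_1/m$. Assumption A4 includes every fixed tuning. The tuning and the initialization may also depend on $\bL$, $\bv$, $\theta$ and $p$.

As in \cite{source}, we measure relative error. We truncate it at the error of the zero estimate:
\[
e_t=\min\big\{1,\ \Vert\hat\bx_t-\bx_t^*\Vert/\sqrt\theta\big\}.
\]

\begin{thm}\label{thm:lower}
For all $p\in(0,1]$ and $\epsilon>0$ there is $c>0$ with the following property. If A1 -- A4 hold and $1/c\le T\le c\Delta_1/\theta$, then for every width and every initialization the online algorithm satisfies
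\[
\frac1T\sum_{t=1}^T\E e_t\ \ge\ p^{3/2}-\epsilon .
\]
\end{thm}
Under full observation, the algorithm is therefore hardly better than the zero estimate during this period. The proof uses two lemmas. The first controls all linear combinations of the noise columns at once. The second finds a direction in which the error is easy to compute.

\begin{lem}\label{lem:noise}
Under A2, let $\bN$ have columns $\bO_t\bm{\xi}_t$, $t\le T$. Let $\bm{0}\preceq\bm{S}\preceq\bI$ be fixed and let $s>0$. With probability at least $1-2e^{-s}$,
\[
\Vert\bN^T\bm{S}\bN-p\,\tr(\bm{S})\bI\Vert\le C_0\Big(\sqrt{(T+s)\,\tr\,\bm{S}^2}+T+s\Big),
\]
where $C_0$ is an absolute constant.
\end{lem}

\emph{Proof of Lemma \ref{lem:noise}.}
For a fixed unit vector $\brho$, the entries of $\bN\brho$ are independent and centered, with variance $p$. Given the masks they are Gaussian with variance at most one, so their sub-Gaussian norms are bounded by an absolute constant. For such a vector, the Hanson--Wright inequality \cite{rudelson} gives
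\[
\big|\Vert\bN\brho\Vert_{\bm{S}}^2-p\,\tr\,\bm{S}\big|\le C\big(\sqrt{s'\,\tr\,\bm{S}^2}+s'\big)
\]
with probability at least $1-2e^{-s'}$. Take $s'=s+T\ln9$ and a union bound over a $1/4$-net of the unit sphere with at most $9^T$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
\qedsymbol

\begin{lem}\label{lem:test}
Let $0<\delta<p/3$, and assume A1 -- A3 with $c$ small enough in terms of $\delta$. There is an event $\mathcal{A}$ of probability at least $1-\delta$ on which the following holds. Take any $\alpha_1,\dots,\alpha_m\ge0$, $\lambda_1>0$ and $\lambda_2\ge0$, and put
\[
R=\sum_\tau\alpha_\tau,\qquad
\bH=\lambda_1\bI+\sum_\tau\alpha_\tau\bO_\tau+\lambda_2R\bL,\qquad
\gamma=\lambda_1+(1+\lambda_2\mu)R .
\]
Then, for every vector $\by$, scalar $a$ and time $t$,
\[
\Vert a\bH^{-1}\by-\bx_t^*\Vert\ \ge\ \sqrt{(p-\delta)\theta}-\frac{2\,|a\,\bv^T\by|}{p\gamma}.
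\]
\end{lem}

\emph{Proof of Lemma \ref{lem:test}.}
Let $\mathcal{A}$ be the event that $\bv^T\bO_\tau\bv\ge p-\delta$ for all $\tau\le m$. It is certain if $p=1$. Otherwise, $\bK_0\succeq\bv\bv^T/2$ gives $\sum_iv_i^4\le2\chi$. By Hoeffding's inequality, $\mathcal{A}$ fails with probability at most $me^{-\delta^2/\chi}\le\delta$.

We have $\bH\bv=\bm{\Gamma}\bv$, where $\bm{\Gamma}=(\lambda_1+\lambda_2\mu R)\bI+\sum_\tau\alpha_\tau\bO_\tau$ satisfies $\bm{0}\preceq\bm{\Gamma}\preceq\gamma\bI$. On $\mathcal{A}$, the number $h=\bv^T\bm{\Gamma}\bv$ is at least $(p-\delta)\gamma$. Hence
\[
p\gamma/2\le h\le\Vert\bH\bv\Vert\le\sqrt{\gamma h}\le h/\sqrt{p-\delta}.
\]
The inner product of $a\bH^{-1}\by-\bx_t^*$ with $\bH\bv$ is $a\bv^T\by-\sqrt\theta z_th$. Dividing by $\Vert\bH\bv\Vert$ proves the claim.
\qedsymbol

\medskip
\emph{Proof of Theorem \ref{thm:lower}.}
We choose a small $\delta<p/3$, then a large integer $B$, then a small $c\le1/B$. Note that $B\le T\le m$. Put
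\[
\Lambda_t=\lambda_{1,t}+R_t,\qquad \gamma_t=\Lambda_t+\lambda_{2,t}\mu R_t,\qquad b_t=\bv^T\bx_t,\qquad \bb=(b_1,\dots,b_T)^T.
\]
Then $\E b_t^2\le2\theta$, and A4 gives $\Lambda_t\ge\Lambda_{t-1}/2$ and $\gamma_t\ge\gamma_{t-1}/4$. Fix $2\le t\le T$. On $\mathcal{A}$, Lemma~\ref{lem:test} gives
\begin{equation}
e_t\ge\sqrt{p-\delta}-\frac{2(I_t+J_t)}{p\sqrt\theta},\qquad
I_t=\frac{|r_t\,\bv^T\by_{t-1}|}{\gamma_t},\quad J_t=\frac{r_t^2|b_t|}{\gamma_t}.
\label{eq:IJ}
\end{equation}
We show that $I_t+J_t$ is small on average, on two further events.

(i) \emph{The new coefficient.} Put $\zeta_t=|\bu_{t-1}^T\bx_t|/\Vert\bO_t\bu_{t-1}\Vert$, with $0/0=0$. Conditioning on the past and on $\bO_t$ shows that $\E\zeta_t^2\le2\theta$. Let $\mathcal{B}_t$ be the event $\Vert\bO_t\bu_{t-1}\Vert^2\ge\delta\Vert\bu_{t-1}\Vert^2$. By Markov's inequality for the unobserved part of $\bu_{t-1}$, it fails with probability at most $(1-p)/(1-\delta)\le1-p+\delta$.

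Write $\bM=\bI+\lambda_{2,t-1}\bL$. The denominator in line~\ref{line:r} is at least $\Vert\bO_t\bu_{t-1}\Vert^2$. On $\mathcal{B}_t$ it is also at least $\delta\Vert\bu_{t-1}\Vert_{\bM}^2$, by A4. Taking the geometric mean of these bounds gives
\begin{equation}
|r_t|\,\Vert\bu_{t-1}\Vert_{\bM}\le\zeta_t/\sqrt\delta .
\label{eq:r}
\end{equation}

(ii) \emph{The stored noise.} Let $\bm{X}=[\bx_1,\dots,\bx_T]$, so that $\Vert\bm{X}-\bN\Vert\le\sqrt{\theta T}$. Apply Lemma~\ref{lem:noise} with $\bm{S}=\bK_0$ and $s=T$. For small $c$ we obtain an event $\mathcal{C}$, of probability at least $1-\delta$, on which every $\bd\in\mathbb{R}^T$ satisfies
\begin{equation}
\Vert\bm{X}\bd\Vert_{\bK_0}\ge\big(\sqrt{p\Delta_1/2}-\sqrt{\theta T}\big)\Vert\bd\Vert\ge\tfrac12\sqrt{p\Delta_1}\,\Vert\bd\Vert .
\label{eq:stored}
\end{equation}
In (iii) and (iv) we work on $\mathcal{B}_t\cap\mathcal{C}$.

(iii) \emph{The case $\lambda_{2,t-1}\mu\ge B$.} Here $|\bv^T\bu_{t-1}|\le\Vert\bu_{t-1}\Vert_{\bM}/\sqrt B$ and $\Vert\bW_{t-1}\Vert\le R_{t-1}\le\gamma_{t-1}/B$. Since $\by_{t-1}=\bH_{t-1}\bu_{t-1}$,
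\[
|\bv^T\by_{t-1}|\le\gamma_{t-1}|\bv^T\bu_{t-1}|+R_{t-1}\Vert\bu_{t-1}\Vert\le2\gamma_{t-1}\Vert\bu_{t-1}\Vert_{\bM}/\sqrt B .
\]
By \eqref{eq:r}, $I_t\le8\zeta_t/\sqrt{\delta B}$. Also $\gamma_t\ge Br_t^2/2$, so $J_t\le2|b_t|/B$.

(iv) \emph{The case $\lambda_{2,t-1}\mu<B$.} At every time write $\by_t=\bm{X}\bd_t$, where $\bd_0=\bm{0}$ and $\bd_t$ is obtained from $\beta_t\bd_{t-1}$ by putting $r_t$ in position $t$. In the present case $\bM^{-1}\succeq\bK_0/B$. Moreover, $\bm{0}\preceq\bH_{t-1}\preceq\Lambda_{t-1}\bM$. Hence \eqref{eq:stored} gives
\[
\tfrac12\sqrt{p\Delta_1/B}\,\Vert\bd_{t-1}\Vert\le\Vert\by_{t-1}\Vert_{\bM^{-1}}\le\Lambda_{t-1}\Vert\bu_{t-1}\Vert_{\bM}.
\]
Together with \eqref{eq:r}, this yields
\begin{equation}
\frac{|r_t|\,\Vert\bd_{t-1}\Vert}{\Lambda_{t-1}}\le\omega_t:=2\zeta_t\sqrt{\frac{B}{\delta p\Delta_1}} .
\label{eq:omega}
\end{equation}
Since $\bv^T\by_{t-1}=\bb^T\bd_{t-1}$, we get $I_t\le2\omega_t\Vert\bb\Vert$.

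To bound $J_t$, define at every time $\ell_t=r_t^2/\Lambda_t$ and $\pi_t=\Vert\bd_t\Vert^2/\Lambda_t$. Then $\ell_t\le\pi_t\le1$ and $J_t\le\ell_t|b_t|$. The inequalities
\[
\Vert\bd_t\Vert^2\ge\tfrac14\Vert\bd_{t-1}\Vert^2+r_t^2,\qquad \Lambda_t\le2\Lambda_{t-1}+r_t^2
\]
hold on every sample path, and they imply $\pi_t\ge\pi_{t-1}/8$.

Call a time \emph{large} if $\ell_t>1/B$. Call it \emph{isolated} if it is large and none of the preceding $B$ times is large. There are at most $1+T/B\le2T/B$ isolated times. If our $t$ is large but not isolated, then $\pi_{t-1}\ge8^{-B}/B$. On the other hand, \eqref{eq:omega} gives $\ell_t\pi_{t-1}\le2\omega_t^2$. For such a time, therefore, $\ell_t\le\sqrt{\ell_t}\le\sqrt{2B8^B}\,\omega_t$.

(v) \emph{Averaging.} In both cases we have, on $\mathcal{B}_t\cap\mathcal{C}$,
\[
I_t+J_t\le\frac{8\zeta_t}{\sqrt{\delta B}}+\frac{2|b_t|}{B}+|b_t|\,\mathbf{1}_{\{t\text{ isolated}\}}+\big(2+\sqrt{2B8^B}\big)\omega_t\Vert\bb\Vert .
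\]
By Cauchy--Schwarz, the third term sums over $t$ to at most $\sqrt{2T/B}\,\Vert\bb\Vert$. Also $\E\Vert\bb\Vert\le\sqrt{2\theta T}$ and $\E[\zeta_t\Vert\bb\Vert]\le2\theta\sqrt T$. The event $\mathcal{A}\cap\mathcal{B}_t\cap\mathcal{C}$ has probability at least $p-3\delta$, and $e_t\ge0$ outside it. Thus \eqref{eq:IJ} gives
\[
\frac1T\sum_{t=1}^T\E e_t\ge\Big(1-\frac1T\Big)(p-3\delta)\sqrt{p-\delta}-\frac{C}{p\sqrt{\delta B}}-C'\sqrt{\frac{\theta T}{\Delta_1}},
\]
where $C$ is absolute and $C'$ depends only on $p,\delta,B$. Choosing $\delta$, $B$ and $c$ in this order completes the proof.
\qedsymbol

\medskip
The theorem extends to the robust Algorithm 2 of \cite{source}, at width one, if its outlier weight satisfies $\lambda_3\ge C\sqrt{\theta+\ln m}$ for a large absolute $C$. Indeed, the fitted outlier vector is zero whenever $\Vert\bx_t-r_t\bO_t\bu_{t-1}\Vert_\infty\le\lambda_3/2$. This residual is at most $\sqrt\theta+\Vert\bm{\xi}_t\Vert_\infty+\zeta_t$, and $\zeta_t$ exceeds $\sqrt\theta$ by at most the modulus of a standard Gaussian. The two algorithms therefore agree on the first $m$ columns with probability at least $1-1/m\ge1-c$.

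\section{THE BATCH ESTIMATOR}
The delay in Theorem~\ref{thm:lower} disappears if the cost \eqref{eq:cost} is minimized exactly, and a smaller one takes its place.

\begin{thm}\label{thm:batch}
For all $p\in(0,1]$ and $\epsilon>0$ there are $c,c_1>0$ such that, under A1 -- A3, the batch estimator satisfies the following.

(i) If $\theta\ge1/c$, $\lambda_1=1$ and $\lambda_2=c_1/\mu$, then $\E e_t\le\epsilon$ whenever $\Delta_2/(c\theta)\le t\le m$.

(ii) For all $\lambda_1>0$ and $\lambda_2\ge0$, we have $\E e_t\ge\sqrt p-\epsilon$ whenever $1\le t\le c\Delta_2/\theta$.
\end{thm}

\emph{Proof of Theorem \ref{thm:batch}.}
Form $\bN$, $\bb$ and $\bm{X}^*=[\bx_1^*,\dots,\bx_t^*]$ from the first $t$ columns. By exchangeability, $\E e_t$ is the expected average of the truncated errors of all $t$ fitted columns.

(i) Choose a small $\delta$, put $c_1=\delta^2$, and then choose $c$ small. Thus $\bK\preceq\delta^{-2}\bK_0$ and $\tr\,\bK^2\le\delta^{-4}\Delta_2$. Let $\sigma=\Vert\bm{X}^*\Vert_F=\sqrt{\theta t}$. The hypotheses give $t+\Delta_2\le2c\sigma^2$, so we may assume $\delta\sigma\ge1$. By Lemma~\ref{lem:noise} for $\bK^2$ and $\bK$, with probability at least $1-\delta$,
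\begin{equation}
\Vert\bK\bN\Vert\le\delta\sigma,\qquad\Vert\bN^T\bK\bN-p\,\tr(\bK)\bI\Vert\le\delta^2\sigma^2 .
\label{eq:batchnoise}
\end{equation}

We also have, with probability at least $1-\delta$,
\begin{equation}
\bO_\tau+\lambda_2\bL\succeq\tfrac p2\bI\qquad\text{for all }\tau\le m.
\label{eq:sampling}
\end{equation}
This is clear for $p=1$. Otherwise, $\bK^{1/2}(\bO_\tau-p\bI)\bK^{1/2}$ is a sum of independent centered symmetric matrices, one for each node. Their norms, and the norm of the sum of their second moments, are at most $a=\chi/\delta^2$. By the matrix Bernstein inequality \cite{tropp}, such a sum has norm above $x$ with probability at most $2m\exp(-x^2/(2a+2ax/3))$. Take $x=p/2$ and use A3 and a union bound. We obtain $\bO_\tau\succeq p\bI-\frac p2(\bI+\lambda_2\bL)$ for all $\tau\le m$, which implies \eqref{eq:sampling}.

Let $\bm{A}=\bm{f}\brho^T$, with $\Vert\brho\Vert=1$, be a candidate fitted matrix, and let $\mathcal{P}$ apply the masks. After the scales of the two factors are optimized, \eqref{eq:cost} equals a constant plus
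\[
\Vert\mathcal{P}(\bm{A}-\bm{X}^*)\Vert_F^2+\lambda_2\langle\bm{A},\bL\bm{A}\rangle-2\langle\bm{A},\bN\rangle+2\Vert\bm{A}\Vert_F .
\]
Put $\bm{Z}=\bK\bN\brho\brho^T$, $\bm{Y}=\bm{A}-\bm{Z}$ and $\bm{E}=\bm{Y}-\bm{X}^*$. Since $\lambda_2\bL\bm{Z}=\bN\brho\brho^T-\bm{Z}$ and $\bm{Y}=\bm{Y}\brho\brho^T$,
\[
\lambda_2\langle\bm{A},\bL\bm{A}\rangle-2\langle\bm{A},\bN\rangle
=\lambda_2\langle\bm{Y},\bL\bm{Y}\rangle-2\langle\bm{Y},\bm{Z}\rangle-\Vert\bm{Z}\Vert_F^2-\brho^T\bN^T\bK\bN\brho .
\]
By \eqref{eq:batchnoise}, the last term is within $\delta^2\sigma^2$ of a constant, and $\Vert\bm{Z}\Vert_F\le\delta\sigma$. Up to a constant independent of $\bm{A}$, the cost is therefore
\[
F(\bm{A})=\Vert\mathcal{P}(\bm{E}+\bm{Z})\Vert_F^2+\lambda_2\Vert\bL^{1/2}(\bm{E}+\bm{X}^*)\Vert_F^2+O\big(\delta\sigma(\sigma+\Vert\bm{E}\Vert_F)\big).
\]
Note that $\lambda_2\Vert\bL^{1/2}\bm{X}^*\Vert_F^2=\delta^2\sigma^2$. The candidate with $\brho=(z_1,\dots,z_t)^T/\sqrt t$ and $\bm{E}=\bm{0}$ has $F=O(\delta\sigma^2)$. For any candidate, \eqref{eq:sampling} and the inequality $\Vert\bx+\by\Vert^2\ge\frac12\Vert\bx\Vert^2-\Vert\by\Vert^2$ give
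\[
F(\bm{A})\ge\tfrac p4\Vert\bm{E}\Vert_F^2-O\big(\delta\sigma(\sigma+\Vert\bm{E}\Vert_F)\big).
\]
Every minimizer thus has $\Vert\bm{A}-\bm{X}^*\Vert_F=O(\sqrt\delta\,\sigma/p)$. Hence $\E e_t\le O(\sqrt\delta/p)+2\delta\le\epsilon$.

(ii) Choose $\delta$ small, $B$ large and $c$ small, in that order. A minimizer $(\bu,r_1,\dots,r_t)$ satisfies $\bH\bu=\by$, where $\by=\sum_\tau r_\tau\bx_\tau$ and $\bH$ is as in Lemma~\ref{lem:test} with $\alpha_\tau=r_\tau^2$. Moreover, $|\bv^T\by|\le\sqrt R\,\Vert\bb\Vert$. By that lemma, it suffices to show that the average of $|r_\tau|\sqrt R\,\Vert\bb\Vert/\gamma$ is small compared with $\sqrt\theta$. Columns whose truncated error equals one may be omitted from the sum.

If $\lambda_2\mu\ge B$, then $\gamma\ge BR$. The average is at most $\Vert\bb\Vert/(B\sqrt t)$, which has mean at most $\sqrt{2\theta}/B$.

If $\lambda_2\mu<B$, apply Lemma~\ref{lem:noise} to $\bK_0^2$. As in \eqref{eq:stored}, with probability at least $1-\delta$,
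\[
\tfrac12\sqrt{p\Delta_2R}\le\Vert\bK_0\by\Vert\le B\Vert\bK\by\Vert\le2B\gamma\Vert\bu\Vert .
\]
The last step uses $\bK\by=\bK(\lambda_1\bI+\sum_\tau r_\tau^2\bO_\tau)\bu+R(\bI-\bK)\bu$. A column with error below one has $|r_\tau|\Vert\bu\Vert\le2\sqrt\theta$. For such a column,
\[
|r_\tau|\sqrt R\,\Vert\bb\Vert/\gamma\le8B\sqrt\theta\,\Vert\bb\Vert/\sqrt{p\Delta_2}.
\]
The right side has mean at most $8B\sqrt{2c\theta/p}$, which completes the proof.
\qedsymbol

\section{THE EXACT THRESHOLD}
We now analyze the original and the modified algorithm together, under full observation. Put $D_q=\tr\,\bK^q$.

\begin{thm}\label{thm:cutoff}
Fix $q\in\{1,2\}$ and $\epsilon\in(0,1)$. Assume A1 and A2 with $p=1$, and run \eqref{eq:full} from any $\bu_0\ne\bm{0}$. Consider a sequence of instances with
\[
\lambda_2\mu\to0,\qquad D_q/\theta\to\infty,\qquad\theta/\ln D_q\to\infty,
\]
and put $t^*=\frac{D_q}{2\theta}\ln\frac{D_q}{\theta}$. The following hold uniformly in $t$.

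(i) If $2\le t\le(1-\epsilon)t^*$, then $\E e_t\to1$.

(ii) If $t\ge(1+\epsilon)t^*$, then $\E e_t\to0$.

(iii) If also $D_2/\theta\to\infty$ and $1\le t\le(1-\epsilon)\frac{D_q}{2\theta}\ln\frac{D_2}{\theta}$, then $\bv^T\bu_t/\Vert\bu_t\Vert\to0$ in probability.
\end{thm}

To compare this with the earlier theorems, suppose that $\ln\Delta_q\ll\theta\ll\Delta_q$. Take $\lambda_2=\delta/\mu$ with $\delta\to0$ slowly. Then $\Delta_q\le D_q\le\delta^{-q}\Delta_q$, so
\[
t^*=\frac{\Delta_q}{\theta}\Big(\ln\frac{\Delta_q}{\theta}\Big)^{1+o(1)} .
\]
Up to this logarithmic factor, the case $q=1$ matches Theorem~\ref{thm:lower} and the modified algorithm matches the batch estimator. Part (iii) shows that the direction of the estimate is delayed as well, so rescaling the outputs would not help. Over any finite horizon the iterates are almost surely continuous at $\lambda_1=0$. The conclusions therefore also hold, up to any prescribed horizon, for sufficiently small $\lambda_1>0$.

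\medskip
\emph{Proof of Theorem \ref{thm:cutoff}.}
Write $D=D_q$ and $\kappa=(1+\lambda_2\mu)^{-1}$. The hypotheses give $\kappa\to1$, $\theta\to\infty$, $t^*\to\infty$ and $t^*=o(D)$. Almost surely $R_t>0$ and $\by_t\neq\bm{0}$ for all $t\ge1$. Decompose $\by_t/\sqrt{R_t}=a_t\bv+\bn_t$ with $\bn_t\perp\bv$, and put
\[
Q_t=\bn_t^T\bK^q\bn_t,\qquad V_t=\Vert\bK\bn_t\Vert^2\le Q_t,\qquad G_t=\kappa^qa_t^2+Q_t .
\]
Let $\E_t$ denote expectation given the first $t$ columns. With $b=\bv^T\bx_{t+1}$, recursion \eqref{eq:full} gives
\begin{equation}
\eta_t:=\frac{r_{t+1}}{\sqrt{R_t}}=\frac{\kappa a_tb+\sqrt{V_t}\,g}{G_t},\qquad
a_{t+1}=\frac{a_t+\eta_tb}{\sqrt{1+\eta_t^2}}.
\label{eq:scalar}
\end{equation}
Here $g$ is standard Gaussian, independent of $b$ and of the past. In particular, $\E_t\eta_t^2\le(\theta+1)/G_t$. The output satisfies
\begin{equation}
\bv^T\hat\bx_{t+1}=\kappa\,\frac{\eta_ta_t+\eta_t^2b}{1+\eta_t^2},\qquad
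\Vert(\bI-\bv\bv^T)\hat\bx_{t+1}\Vert\le|\eta_t|\sqrt{Q_{t+1}}.
\label{eq:output}
\end{equation}

We have $Q_t=\Vert\bN\brho\Vert_{\bm{S}}^2$ for a unit vector $\brho$, where $\bm{S}=\bK^q-\kappa^q\bv\bv^T$. Apply Lemma~\ref{lem:noise} once with $T=s=\lceil2t^*\rceil$, and once for each $t$ with $T=t$ and $s=t+D$. With probability tending to one,
\begin{equation}
Q_t=(1+o(1))D\quad(t\le2t^*),\qquad Q_t\le C(D+t)\quad(t\ge1),
\label{eq:Q}
\end{equation}
where $C$ is absolute. All $o(1)$ terms in this proof have deterministic bounds that are uniform in $t$.

(i) While the first estimate in \eqref{eq:Q} holds, \eqref{eq:scalar} gives
\begin{align*}
\E_t[a_{t+1}^2+1]&\le1+a_t^2\,\E_t\Big(1+\frac{\kappa b^2}{G_t}\Big)^2+\frac{(\theta+1)V_t}{G_t^2}\\
&\le(a_t^2+1)\Big(1+(2+o(1))\frac\theta D\Big).
\end{align*}
Stop the process when that estimate fails. Since $\E a_1^2=\theta+1$, the maximal inequality for nonnegative supermartingales yields
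\begin{equation}
\max_{\tau\le t}a_\tau^2=O_P\big(\theta\,e^{(2+o(1))\theta t/D}\big)\qquad(t\le2t^*).
\label{eq:growth}
\end{equation}
For $t\le(1-\epsilon)t^*$ this is $o_P(D)$. As $\eta_t=O_P(\sqrt{\theta/D})$, \eqref{eq:output} gives $\bv^T\hat\bx_{t+1}=o_P(\sqrt\theta)$. This proves (i).

(ii) Put
\[
\phi=\frac{\kappa a_t^2}{G_t},\qquad\nu=\frac{a_t\sqrt{V_t}}{G_t},\qquad x=\frac{a_t^2}{a_t^2+Q_t}.
\]
Then $\eta_ta_t=\phi b+\nu g$, $\nu^2\le\phi/\kappa$ and $\kappa x\le\phi\le x/\kappa$. By \eqref{eq:scalar},
\[
a_{t+1}^2-a_t^2=b^2-\frac{(b-\eta_ta_t)^2}{1+\eta_t^2}\ge b^2-\big((1-\phi)b-\nu g\big)^2 .
\]
Let $h=\theta^{-1/2}$ and $\psi=1-(1-\phi)^2/(1-2h\nu^2)$. Then
\[
\psi=\phi(2-\phi)-O(h\phi)=(1+o(1))\,x(2-x),\qquad x(2-x)\ge\frac{a_t^2}{a_t^2+Q_t/2}.
\]
Integrate first over $g$, and then over $b^2\sim\mathcal{N}(\sqrt\theta,1)^2$. This gives
\[
\E_te^{-h(a_{t+1}^2-a_t^2)}\le\frac{\exp\big(-h\psi\theta/(1+2h\psi)\big)}{\sqrt{(1-2h\nu^2)(1+2h\psi)}}\le\exp\Big(-\frac{h\theta'a_t^2}{a_t^2+Q_t/2}\Big)
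\]
for a deterministic $\theta'=(1-o(1))\theta$. Define
\[
A_t=\frac\theta2+\theta'\sum_{\tau=1}^{t-1}\frac{a_\tau^2}{a_\tau^2+Q_\tau/2}.
\]
The process $\exp\big(h(A_t-A_1-a_t^2+a_1^2)\big)$ is a supermartingale starting at one. It stays below $e^{h\theta/4}$ with probability at least $1-e^{-\sqrt\theta/4}$. Also $a_1^2\ge3\theta/4$ with probability tending to one. On these events, for all $t$,
\begin{equation}
a_t^2\ge A_t,\qquad A_{t+1}-A_t\ge\frac{\theta'A_t}{A_t+Q_t/2}.
\label{eq:A}
\end{equation}

Assume \eqref{eq:Q} and \eqref{eq:A}. For $t\le2t^*$, the guaranteed increment in \eqref{eq:A} is $o(A_t)$, because $\theta=o(D)$. It follows that $A_t+\frac D2\ln A_t$ increases by at least $(1-o(1))\theta$ per step. At $t_1=\lfloor(1+\epsilon)t^*\rfloor-1$ we therefore have
\[
A_{t_1}+\tfrac D2\ln(2A_{t_1}/\theta)\ge(1+\epsilon-o(1))\,\theta t^* .
\]
Since $\frac D2\ln t^*=(1+o(1))\theta t^*$, this forces $A_{t_1}\ge\epsilon\theta t^*/2\ge\epsilon\theta t_1/4$.

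For $t\ge t_1$, \eqref{eq:Q} gives $Q_t=o(\theta t)$ uniformly. By induction in \eqref{eq:A}, $A_t\ge\epsilon\theta t/4$ for all such $t$. Thus $Q_t$, $Q_{t+1}$ and $\theta$ are all $o(a_t^2)$. Consequently $\phi\to1$, $\nu\to0$ and $\eta_t=O_P(\sqrt\theta/|a_t|)$. Now \eqref{eq:output} gives $\Vert\hat\bx_{t+1}-\bx_{t+1}^*\Vert=o_P(\sqrt\theta)$, which proves (ii).

(iii) Let $T'\le t^*$ be the stated horizon, and put $\bar A=\theta(D_2/\theta)^{1-\epsilon/2}=o(D_2)$. The squared cosine between $\bu_t$ and $\bv$ is at most $a_t^2/V_t$. Stop the process when $a_t^2>\bar A$, $Q_t<D/2$ or $V_t<D_2/2$. It suffices to show that, with probability tending to one, it does not stop by time $T'$. The first two conditions are excluded by \eqref{eq:growth} and \eqref{eq:Q}.

For the third, Lemma~\ref{lem:noise} gives $V_1=(1+o_P(1))D_2$. Projecting $\bK\bn_{t+1}$ on $\bK\bn_t$ gives
\[
\sqrt{V_{t+1}}\ge\sqrt{V_t}\,\frac{1+Z_t}{\sqrt{1+\eta_t^2}},\qquad Z_t=\frac{\eta_t\,\bn_t^T\bK^2\bm{\xi}_{t+1}}{V_t}.
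\]
Here $\E_tZ_t=\bn_t^T\bK^3\bn_t/(G_tV_t)\ge0$. Before stopping we have $a_t^2\le V_t$. Cauchy--Schwarz and Gaussian fourth moments then give
\[
\E_tZ_t^2=O(\theta/D^2),\qquad\E_t\eta_t^2=O(\theta\bar A/D^2+1/D).
\]
Both bounds are $o(1/T')$, since $D\ge D_2$. Up to the stopping time, the sums of $Z_t^2$ and $\eta_t^2$ are therefore $o_P(1)$. By Doob's inequality, all partial sums of the $Z_t$ are at least $-o_P(1)$. Taking logarithms shows that $V_t\ge(1-o_P(1))D_2$ up to and including the stopping time. This excludes the third condition.
\qedsymbol

\section{EXAMPLES}
Both families below are vertex-transitive and satisfy $\chi\ln m=\Delta_1\ln m/m\to0$. Assumption A3 therefore holds for each fixed $p$ once $m$ is large.

\subsection{TORI}
Consider the torus $\mathbb{Z}_n^d$ with $d$ fixed and $m=n^d$. Let $\bv$ be a cosine of integer frequency $1\le f\le\sqrt n$ in one coordinate, and let $w=n/f$ be its wavelength. The eigenvalues are
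\[
\sum_{i=1}^d4\sin^2(\pi k_i/n)\asymp\Vert\bm{k}\Vert^2/n^2,\qquad\bm{k}\in\mathbb{Z}^d\cap(-n/2,n/2]^d .
\]
Grouping them in shells of thickness $f$ gives $\Delta_q\asymp f^d\sum_{1\le j\le w}j^{d-1-2q}$. The resulting orders are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
 & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\ \hline
$\Delta_1/f^d$ (online) & $1$ & $\ln w$ & $w$ & $w^2$ & $w^{d-2}$\\
$\Delta_2/f^d$ (batch) & $1$ & $1$ & $1$ & $\ln w$ & $w^{d-4}$\\
$\Delta_1/\Delta_2$ & $1$ & $\ln w$ & $w$ & $w^2/\ln w$ & $w^2$
\end{tabular}
\end{center}
The ratio is polynomial exactly in the dimensions where the lattice random walk is transient. For instance, take $d=3$ and $1\ll\theta\ll f^3$. The batch estimator must then pool order $f^3/\theta$ columns, and the online algorithm needs at least order $w$ times as many.

\subsection{TWO COMMUNITIES}
The synthetic experiment of \cite{source} uses disjoint cliques. Take two cliques of $m/2$ nodes with unit weights, and join every pair of nodes in different cliques by an edge of weight $m^{-1/2}$. Let $\bv$ equal $m^{-1/2}$ on one clique and $-m^{-1/2}$ on the other. The eigenvalues are $0$, $\mu=\sqrt m$, and $(m+\sqrt m)/2$ with multiplicity $m-2$. Hence
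\[
\Delta_q=1+2^{-q}+(m-2)\Big(\frac{2}{\sqrt m+3}\Big)^q,\qquad\Delta_1\sim2\sqrt m,\qquad\Delta_2\le6 .
\]
Let $\theta$ be a large constant, and let $20\%$ of the entries be missing, as in that experiment. By Theorem~\ref{thm:batch}, the batch estimator has expected error $\E e_t\le0.01$ at every time from $1$ to $m$. By Theorem~\ref{thm:lower}, the online algorithm has expected average error above $0.7$ over its first $\Omega(\sqrt m)$ columns, for every tuning allowed by A4.

No graph has a ratio of larger order. Cauchy--Schwarz gives $\Delta_1^2\le m\Delta_2\le m\Delta_2^2$, so $\Delta_1/\Delta_2\le\sqrt m$.

\begin{thebibliography}{99}
\bibitem{benarous} G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{source} S. Chouvardas, M. A. Abdullah, L. Claude, and M. Draief. Robust on-line matrix completion on graphs. arXiv:1605.04192, 2016.
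\bibitem{green} A. Green, S. Balakrishnan, and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.
\bibitem{hall} P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B}, 2005.
\bibitem{herbster} M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. arXiv:1906.07255, 2019.
\bibitem{huang} J. Z. Huang, H. Shen, and A. Buja. Functional principal components analysis via penalized rank one approximation. \emph{Electron. J. Stat.}, 2008.
\bibitem{jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In \emph{COLT}, 2016.
\bibitem{kalofolias} V. Kalofolias, X. Bresson, M. Bronstein, and P. Vandergheynst. Matrix completion on graphs. arXiv:1408.1717, 2014.
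\bibitem{koltchinskii} V. Koltchinskii and P. Rangel. Low rank estimation of smooth kernels on graphs. arXiv:1207.4819, 2012.
\bibitem{lee} S. Lee, F. Zou, and F. A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. \emph{Ann. Statist.}, 2010.
\bibitem{mairal} J. Mairal, F. Bach, J. Ponce, and G. Sapiro. Online learning for matrix factorization and sparse coding. \emph{J. Mach. Learn. Res.}, 2010.
\bibitem{mardani} M. Mardani, G. Mateos, and G. B. Giannakis. Dynamic anomalography: Tracking network anomalies via sparsity and low rank. \emph{IEEE J. Sel. Topics Signal Process.}, 2013.
\bibitem{nadler} B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. In \emph{NIPS}, 2009.
\bibitem{rudelson} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
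\bibitem{sadhanala} V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. arXiv:1605.08400, 2016.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{wang} C. Wang, Y. C. Eldar, and Y. M. Lu. Subspace estimation from incomplete observations: A high-dimensional analysis. \emph{IEEE J. Sel. Topics Signal Process.}, 2018.
\bibitem{yang} B. Yang. Projection approximation subspace tracking. \emph{IEEE Trans. Signal Process.}, 1995.
\end{thebibliography}

\end{document}
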